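# Worst-Case Number of Quantization Levels for Stabilization by Luenberger Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stabilization through one scalar quantizer that has $N$ interval cells, a fixed shape, and a shrinking range. The plant is stabilizable and detectable, has one output, and has at most $n$ unstable poles, whose moduli have product at most $M$. The data-rate theorem asks only for $N>M$. First we show that a Luenberger observer with a companding quantizer stabilizes every such plant, from a known bounded set of initial states, with $(\frac12+o(1))M\ln n$ levels. We then prove that the logarithm cannot be removed in the worst case. For $M>2$, some plants need $(\frac12-o(1))(M-2)\ln n$ levels with any observer, linear or not, as long as the range is eventually nonincreasing. For every $M>1$, some plants need $c(M)\ln n$ levels in any linear time-invariant loop with a constant or geometrically decreasing range. Hence no function of $M$ alone bounds the fixed data rate that such loops require. As $n,M\to\infty$, the worst-case number of levels is asymptotic to $\frac12M\ln n$, and Luenberger observers attain it. Finally, we evaluate the sufficient condition numerically.

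## 1. Introduction

A digital link in a feedback loop carries one of finitely many symbols at each sampling time. A common way to use such a link is to predict the measurement by a linear observer, pass the prediction error through a scalar quantizer, and shrink the range of the quantizer as the estimate improves. This paper determines how many levels this structure needs when the observer and the shape of the quantizer are both chosen optimally.

The benchmark is the data-rate theorem of Wong and Brockett (1999), Nair and Evans (2003), and Tatikonda and Mitter (2004). If $M$ is the product of the moduli of the unstable poles, then $\lfloor M\rfloor+1$ symbols per sample suffice, whatever the order of the plant; see also Kostina et al. (2022). The encoders behind this result schedule their bits among the modes or code over blocks of samples. The same limit is approached on average with logarithmic quantizers in You et al. (2011). With variable-length coding of a dithered quantizer, Silva et al. (2011) showed that linear time-invariant filters lose at most 1.254 bits per sample, again for every order.

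Less is known for linear filters and a fixed number of levels. The zooming method of Brockett and Liberzon (2000) and Liberzon (2003) gives sufficient conditions, which were developed further by Sharon and Liberzon (2012) and Zamani and Yang (2026). Our starting point is Wakaiki, Zanma, and Liu (2017), who used a Luenberger observer to generate the center of a uniform quantizer. Their conditions compare $N$ with the $\ell^1$ norm of an impulse response, as do those of Ohno et al. (2017) for error-feedback quantizers. Elia and Mitter (2001) found the coarsest infinite quantizer for quadratic stability, and Fu and Xie (2005, 2009) gave sector-bound and finite-level versions. To our knowledge, it has been open whether this structure can come within a bounded number of bits of the data-rate theorem.

We show that it cannot, and we find the size of the loss. The results concern one scalar quantizer with interval cells and plants with at most $n$ unstable poles.

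- A Luenberger observer stabilizes every stabilizable and detectable single-output plant, given a bound on the initial state, with $(\frac12+o(1))M\ln n$ levels (Theorem 1). For a single-input plant, the same number suffices on the input link (Theorem 2).
- If $M>2$, an explicit plant needs $(\frac12-o(1))(M-2)\ln n$ levels for every observer and every eventually nonincreasing range (Theorem 3).
- For every $M>1$, that plant needs $c(M)\ln n$ levels in every linear time-invariant loop, of any order, with a constant or geometrically decreasing range (Theorem 4).

The lower bounds allow arbitrary thresholds, arbitrary quantization values, and saturation. They also apply to mere boundedness on some open set of initial states. By Theorem 4, for every $N$ there is a plant with $\log_2M$ as small as we please that no such linear loop with $N$ levels stabilizes.

The sufficient condition refines the construction of Elia and Mitter (2001), and the lower bounds are the main contribution. The plant in the lower bounds is built from the power sums of Montgomery (1994, p. 101). Queffélec (1993), following Gluskin et al. (1994), used these sums for Schäffer's problem on inverse matrices; see Houache et al. (2026) for recent progress. Our nested intervals are in the spirit of the game of Schmidt (1966). For scalar plants under memoryless feedback, the relation between the number of levels and the achievable contraction was studied by Fagnani and Zampieri (2003).

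Section 2 constructs the observer and the quantizer. Section 3 proves the lower bounds, first for general observers and then for linear ones. Section 4 contains numerical examples, and Section 5 concludes.

**Notation and Definitions.** We write $|\cdot|$ for the maximum norm. For $N\ge2$, an *$N$-level quantizer* is a partition of $\mathbb R$ into $N$ intervals, called cells, together with a function $Q:\mathbb R\to\mathbb R$ that is constant on each cell. We denote by $\mathcal T$ the set of finite endpoints of the cells, called thresholds, and by $\mathcal Q$ the set of values of $Q$. Sums and differences of sets are taken elementwise. An eigenvalue $\lambda$ is *unstable* if $|\lambda|\ge1$.

**Plant.** The plant is the discrete-time, or already sampled, system
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k\in\mathbb R. \tag{1}
$$

**Assumption 1 (Initial state bound).** A number $E_{st}>0$ with $|x_0|\le E_{st}$ is available to the designer.

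**Assumption 2 (Stabilizability and detectability).** The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.

For $n\ge1$ and $M>1$, let $\mathcal P(n,M)$ be the set of plants that satisfy Assumption 2 and have at most $n$ unstable eigenvalues, counted with multiplicity, whose moduli have product at most $M$.

## 2. Stabilization by Luenberger Observers

### 2.1 Controller

We use the structure of Wakaiki et al. (2017), with a general quantizer in place of the uniform one:
$$
\begin{aligned}
\hat x_{k+1}&=A\hat x_k+Bu_k+LE_k\,Q\!\left(\frac{y_k-C\hat x_k}{E_k}\right),\\
u_k&=-K\hat x_k,\qquad E_k=E_0\rho^k .
\end{aligned}\tag{2}
$$
Choose coordinates in which $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the unstable eigenvalues, and split $B$ and $C$ accordingly. Let $m$ be the size of $A_1$. We assume $m\ge1$, since a stable plant needs no feedback.

Fix $\alpha\in(0,1)$ and put
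$$
F:=A_1/\alpha,\qquad \gamma:=|\det F|>1,\qquad P:=\sum_{j\ge1}(F^{-j})^\top C_1^\top C_1F^{-j}.
$$
The matrix $P$ is positive definite because $(C_1,A_1)$ is observable, and
$$
F^\top PF=P+C_1^\top C_1. \tag{3}
$$
Taking determinants gives $C_1P^{-1}C_1^\top=\gamma^2-1$. We define the observer gain and a norm by
$$
L_1:=\frac{A_1P^{-1}C_1^\top}{\gamma^2-1},\qquad L:=\begin{bmatrix}L_1\\0\end{bmatrix},\qquad \|e\|_*^2:=(\gamma^2-1)\,e^\top Pe .
$$
This is the minimum-energy gain of Elia and Mitter (2001), computed for the scaled matrix $F$.

### 2.2 Output Encoding

Let $\omega:=\operatorname{artanh}(1/\gamma)$ and $b:=1/\sinh(N\omega)$. The thresholds of $Q$ and its values, from left to right, are
$$
b\sinh\big((2i-N)\omega\big)\quad(1\le i<N),\qquad
\frac{b\sinh\big((2i-1-N)\omega\big)}{\cosh\omega}\quad(1\le i\le N). \tag{4}
$$
A threshold may belong to either adjacent cell. This quantizer is nearly uniform at the origin and nearly logarithmic away from it.

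If $|y|\le1$, write $y=b\sinh\theta$ with $|\theta|\le N\omega$. Then $Q(y)$ lies between the two numbers
$$
\frac{b\sinh(\theta\pm\omega)}{\cosh\omega}=y\pm\frac{b\cosh\theta}{\gamma}.
$$
Consequently,
$$
\gamma^2\big(Q(y)-y\big)^2\le y^2+b^2\qquad(|y|\le1). \tag{5}
$$
All thresholds and values lie in $(-1,1)$.

### 2.3 Data-Rate Condition

**Theorem 1.** *Consider a plant in $\mathcal P(n,M)$ under Assumption 1, and let $A-BK$ be Schur stable. Suppose that*
$$
N>\frac{\operatorname{artanh}\alpha}{\operatorname{artanh}(\alpha^n/M)} \tag{6}
$$
*for some $\alpha\in(0,1)$. Then there are $E_0>0$ and $\rho\in(0,1)$ such that the controller (2), with the above $L$ and $Q$, makes $x_k$ and $\hat x_k$ converge to zero exponentially whenever $|\hat x_0|\le E_{st}$.*

*Proof.* We first show that one step contracts the unit ball of $\|\cdot\|_*$, and then deduce convergence.

1) Since $\gamma\le M/\alpha^n$, condition (6) gives $\tanh(N\omega)>\alpha$. Hence
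$$
\rho_0:=\alpha\sqrt{1+b^2}=\alpha\coth(N\omega)<1 .
$$
Let $e\in\mathbb R^m$, $q\in\mathbb R$, and $y:=C_1e$. Put $G:=P^{-1}C_1^\top/(\gamma^2-1)$, so that $L_1=A_1G$ and $C_1G=1$. We have $\|e-Gq\|_*^2=\|e\|_*^2-2qy+q^2$. Therefore (3) yields
$$
\begin{aligned}
\|A_1e-L_1q\|_*^2&=\alpha^2\big(\|e-Gq\|_*^2+(\gamma^2-1)(y-q)^2\big)\\
&=\alpha^2\big(\|e\|_*^2-y^2+\gamma^2(q-y)^2\big).
\end{aligned}\tag{7}
$$
Suppose that $\|e\|_*\le1$. Then $|y|\le1$ by the Cauchy–Schwarz inequality. By (7), $\|A_1e-L_1q\|_*\le\rho_0$ for every $q$ with $|q-y|\le\gamma^{-1}\sqrt{y^2+b^2}$.

Now let $w\in\mathbb R$, and let $y'$ be the point of $[-1,1]$ nearest to $y+w$. Then $Q(y+w)=Q(y')$ and $|y'-y|\le|w|$. From (5),
$$
|Q(y+w)-y|\le\gamma^{-1}\sqrt{y^2+b^2}+2|w| .
$$
It follows that
$$
\|A_1e-L_1Q(C_1e+w)\|_*\le\rho_0+2\|L_1\|_*|w|\qquad(\|e\|_*\le1). \tag{8}
$$

2) Choose $\rho<1$ larger than $\rho_0$ and than the spectral radius of $A_2$. Split the error $e_k:=x_k-\hat x_k$ into $(e_{1,k},e_{2,k})$. Since $e_{2,k}=A_2^ke_{2,0}$, there is a constant $c$ with $|C_2e_{2,k}|\le c\rho^k$ for all admissible initial states. Take $E_0$ so large that, for all those states,
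$$
\|e_{1,0}\|_*\le E_0,\qquad \rho_0+2\|L_1\|_*\,c/E_0<\rho. \tag{9}
$$
Apply (8) with $e=e_{1,k}/E_k$ and $w=C_2e_{2,k}/E_k$. By induction, $\|e_{1,k}\|_*\le E_k$ for all $k$. Thus $e_k=O(\rho^k)$, and the claim follows from $x_{k+1}=(A-BK)x_k+BKe_k$. ∎

**Remark 1.** Since $\operatorname{artanh}t\ge t$ on $[0,1)$, it is enough that
$$
N>M\psi_n,\qquad \psi_n:=\inf_{0<\alpha<1}\frac{\operatorname{artanh}\alpha}{\alpha^n}. \tag{10}
$$
We have $\psi_1=1$, in agreement with the data-rate theorem. For large $n$, the choice $\alpha=1-1/(n\ln n)$ gives
$$
\psi_n\le\tfrac12\ln n+\tfrac12\ln\ln n+O(1).
$$
With the same $\alpha$ and fixed $M$, the right-hand side of (6) is asymptotic to $\ln n\big/\ln\frac{M+1}{M-1}$.

### 2.4 Input and Output Quantization

Wakaiki et al. (2017) also considered an encoder that has no observer and receives its center from the controller, together with a quantized input. For this setting we use
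$$
\begin{aligned}
\hat x_{k+1}&=A\hat x_k+Bu_k+LE_k\,Q\big((y_k-\bar y_k)/E_k\big),\qquad\hat x_0=0,\\
u_k&=-E_{2,k}\,Q\big(K\hat x_k/E_{2,k}\big).
\end{aligned}\tag{11}
$$
Here $\bar y_k$ is the value of $C\hat x_k$ under the uniform $N_1$-level quantizer on $[-E_{1,k},E_{1,k}]$, and $E_{i,k}=E_{i,0}\rho^k$.

**Theorem 2.** *Consider a single-input plant in $\mathcal P(n,M)$ under Assumption 1, and let (6) hold. There are $K$, $\rho$, $E_0$, $E_{1,0}$, $E_{2,0}$, and a finite $N_1$, depending on the plant, such that (11) makes $x_k$ and $\hat x_k$ converge to zero exponentially.*

*Proof.* Keep $\rho$ and $E_0$ from the previous proof. By (7) with $q=y$, the matrix $A_1-L_1C_1$ is Schur stable. Hence $(A_1,L_1)$ is controllable, as is $(A_1,B_1)$. Since $L_1$ and $B_1$ are both cyclic vectors, some invertible polynomial $T$ in $A_1$ satisfies $TB_1=L_1$.

Set $K:=[C_1T\ \ 0]$ and $z_k:=T\hat x_{1,k}$. Then
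$$
z_{k+1}=A_1z_k-L_1E_{2,k}Q(C_1z_k/E_{2,k})+TL_1E_kq_k,\qquad |q_k|\le1 .
$$
Choose $E_{2,0}$ with $(\rho-\rho_0)E_{2,0}\ge\|TL_1\|_*E_0$. By (8) with $w=0$, we get $\|z_k\|_*\le E_{2,k}$ for all $k$, whichever symbols the controller receives.

The stable part of $\hat x_k$ is driven by $|u_k|\le E_{2,k}$, so it is also $O(\rho^k)$. We can therefore choose $E_{1,0}$, independently of $N_1$, so that $|C\hat x_k|\le E_{1,k}$. The error in the center then adds at most $E_{1,0}/(N_1E_0)$ to $|w|$ in step 2 of the previous proof. The second inequality in (9) is strict, so the induction still holds for large $N_1$. Thus $\hat x_k$ and $e_k$ are both $O(\rho^k)$. ∎

## 3. Limitations of Zooming-In

### 3.1 Closed-Loop Systems

A *zooming-in loop* consists of an $N$-level quantizer and a real system
$$
\zeta_{k+1}=\mathcal A\zeta_k+f_k,\qquad \eta_k=\frac{\mathcal C\zeta_k-\hat y_k}{E_k}\in\mathbb R . \tag{12}
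$$
The symbol $s_k$ is the index of the cell that contains $\eta_k$. The center $\hat y_k$ and the range $E_k>0$ are arbitrary functions of $k$ and $s_0,\dots,s_{k-1}$. The vector $f_k$ is an arbitrary function of $k$ and $s_0,\dots,s_k$. We require a time $k_0$ such that $E_{k+1}\le E_k$ for all $k\ge k_0$ on every trajectory.

The vector $\zeta_k$ collects the plant state and the states of any linear time-invariant filters placed before or after the quantizer. Every feedback path around the plant must pass through the quantizer. Then $\mathcal A$ is block triangular with $A$ as a diagonal block, so *every eigenvalue of $A$ is an eigenvalue of $\mathcal A$*. We use nothing else about the interconnection. In particular, a filter in front of the quantizer may read the whole plant state. The choice $\zeta=x$ and $f_k=Bu_k$ covers all nonlinear and time-varying observers and controllers driven by the symbols.

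The loop is *linear* if
$$
\hat y_k=0,\qquad E_k=E_0\rho^k\ \ (0<\rho\le1),\qquad f_k=\mathcal BE_kQ(\eta_k)
$$
for some vector $\mathcal B$. The controller (2) gives a linear loop with $\zeta=(x,\hat x)$. So do relay feedback and error-feedback quantizers with linear compensators.

We call a loop *stabilizing* if $\zeta_k$ is bounded for every $\zeta_0$ in some nonempty open set.

### 3.2 Construction of the Plant

The plant has one fast mode and many slow modes. The slow modes contribute little to $M$, but they can hide the fast mode from the quantizer until a chosen time.

For large $n$, take a prime $p$ with $n/4<p\le n/2$, and a multiplicative character $\chi$ modulo $p$ of order $p-1$. Put
$$
H:=p(p-1),\qquad r:=p^{1/(2H)},\qquad \Lambda:=Mp^{-1/p},
$$
$$
z_\nu:=\chi(\nu)e^{2\pi\mathrm i\nu/p}\qquad(1\le\nu\le p-1).
$$
Let $\Sigma$ be the set consisting of $\Lambda$, the numbers $rz_\nu$, and their conjugates. Let $P_{n,M}$ be a real minimal realization of $1/\prod_{\lambda\in\Sigma}(z-\lambda)$. Define
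$$
\varepsilon:=\frac{\sqrt p}{p-1}\cdot\frac{r^2}{\Lambda-r^2}. \tag{13}
$$
From now on, $n$ is so large that $\Lambda>r^2$ and $\varepsilon\le\frac12$. The plant has at most $2p-1\le n$ poles, all outside the unit circle. The product of their moduli is at most $\Lambda r^{2(p-1)}=M$. Hence $P_{n,M}\in\mathcal P(n,M)$.

**Lemma 1.** *There are complex numbers $a_\lambda$ such that $d_j:=\operatorname{Re}\sum_{\lambda\in\Sigma}a_\lambda\lambda^j$ satisfies*
$$
|d_j|\le\varepsilon\quad(j<0),\qquad |d_j-\Lambda^j|\le\varepsilon\Lambda^j\quad(j\ge0).
$$

*Proof.* The sum $\sum_\nu z_\nu^j=\sum_\nu\chi^j(\nu)e^{2\pi\mathrm ij\nu/p}$ is a Gauss sum. It has modulus $\sqrt p$ if neither $p$ nor $p-1$ divides $j$. It equals $0$ if only $p$ divides $j$, it equals $-1$ if only $p-1$ does, and it equals $p-1$ if $H$ does. Set
$$
\sigma_j:=\frac1{p-1}\operatorname{Re}\sum_\nu(rz_\nu)^j .
$$
Then $\sigma_0=1$. Since $r^{|j|}\ge\sqrt p$ for the nonzero multiples $j$ of $H$, we obtain
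$$
|\sigma_j|\le\frac{\sqrt p}{p-1}\,r^{j+|j|}\qquad(j\ne0).
$$
Define $d_j:=\Lambda^j-\sum_{i\ge1}\Lambda^{-i}\sigma_{j+i}$. Summing the geometric series shows that $d_j$ has the required form. If $j<0$, the term $i=-j$ cancels $\Lambda^j$. For every $j$, the terms with $i\ne-j$ have total modulus at most
$$
\frac{\sqrt p}{p-1}\,r^{j+|j|}\sum_{i\ge1}(r^2/\Lambda)^i=\varepsilon r^{j+|j|}.
$$
This equals $\varepsilon$ for $j<0$ and is at most $\varepsilon\Lambda^j$ for $j\ge0$. ∎

### 3.3 Amplification of Margins

Consider a zooming-in loop around $P_{n,M}$. For each $\lambda\in\Sigma$, choose an eigenvector $v_\lambda$ of $\mathcal A$, with $v_\Lambda$ real. If $\mathcal Cv_\lambda=0$, then shifting $\zeta_0$ along the real or imaginary part of $v_\lambda$ changes no symbol and adds an unbounded term to $\zeta_k$. Such a loop is not stabilizing. We may therefore normalize
$$
\mathcal Cv_\lambda=1\qquad(\lambda\in\Sigma). \tag{14}
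$$

The *margin* of a trajectory at time $k$ is $\mu_k:=\operatorname{dist}(\eta_k,\mathcal T)$. If $\zeta_0$ and $\zeta_0+v$ produce the same symbols before time $k$, then they have the same $\hat y_k$ and $E_k$, and their states differ by $\mathcal A^kv$. Induction gives the following fact.

**(F)** If $|\mathcal C\mathcal A^jv|<\mu_jE_j$ for all $j<k$, where $\mu_j$ and $E_j$ belong to $\zeta_0$, then before time $k$ the state $\zeta_0+v$ produces the same symbols as $\zeta_0$ and has positive margins.

For $k\ge k_0$, a *$k$-segment of size $t$* is a set of initial states $\{\zeta_0+\theta v:\theta\in I\}$, with $I$ a compact interval, such that:

1. before time $k$, all its points produce the same symbols and have positive margins;
2. $|\mathcal C\mathcal A^{k+j}v-\Lambda^j|\le\varepsilon\Lambda^j$ for all $j\ge0$;
3. the length of $I$ is $|I|=tE_k$.

The segment is *pure* if $v=\Lambda^{-k}v_\Lambda$. A segment contains segments of every smaller size. If the first property holds with $k+J$ in place of $k$ on a compact subinterval $I'$, we replace $v$ by $\Lambda^{-J}v$ and obtain a $(k+J)$-segment of size
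$$
\Lambda^J|I'|/E_{k+J}. \tag{15}
$$

Fix an integer $J\ge1$ and a number $\kappa>0$. We call $t>0$ a *trap* if, for all $k\ge k_0$, every $k$-segment of size $t$ contains a $(k+J)$-segment of size $t$ on which $\mu_k,\dots,\mu_{k+J-1}\ge\kappa t$. At a trap, the loop cannot force its normalized uncertainty about the fast mode to decrease. The next lemma uses the slow modes to move from one trap to a larger one.

**Lemma 2.** *Assume (14) and $\kappa>\varepsilon$. Suppose that all sufficiently small $t$ are traps, and that every interval $(\tau,\kappa\tau/\varepsilon)$ with $\tau>0$ contains a trap. Then every nonempty open set $U$ of initial states contains pure segments of arbitrarily large size.*

*Proof.* Say that $\mu>0$ is *sustained* if some $\zeta_0\in U$ has positive margins at all times and margins at least $\mu$ from some time on. We show in three steps that arbitrarily large numbers are sustained.

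1) Suppose that $U$ contains a segment whose size $t$ is a trap. Iterating the definition gives nested compact segments, and a common point of them sustains $\kappa t$.

Such a segment exists. Take a line segment in $U$ parallel to $v_\Lambda$. Before time $k_0$ there are finitely many symbol histories, and under each of them $\eta_j$ is a nonconstant affine function on the line. Thus only finitely many points have a zero margin before $k_0$. By (F), a short piece around any other interior point is a $k_0$-segment, and its size can be taken to be a trap.

2) Let $\zeta_0\in U$ sustain $\mu$ from time $k_1\ge k_0$ on. With the coefficients of Lemma 1, put
$$
v^{(k)}:=\operatorname{Re}\sum_{\lambda\in\Sigma}a_\lambda\lambda^{-k}v_\lambda .
$$
Then $\mathcal C\mathcal A^jv^{(k)}=d_{j-k}$, and $v^{(k)}\to0$ as $k\to\infty$. Consider the states
$$
\zeta_0+\theta v^{(k)},\qquad |\theta|\le\frac{\mu E_k}{2\varepsilon},
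$$
where the bounded sequence $E_k$ is evaluated along the trajectory of $\zeta_0$. For $k_1\le j<k$,
$$
|\theta d_{j-k}|\le\mu E_k/2<\mu_jE_j .
$$
For the finitely many $j<k_1$, the inequality $|\theta d_{j-k}|<\mu_jE_j$ holds when $k$ is large. By (F) and Lemma 1, for large $k$ these states form a $k$-segment of size $\mu/\varepsilon$ inside $U$.

3) Let $\mu^*>0$ be the supremum of the sustained numbers, and suppose that it is finite. Choose a trap $t\in(\mu^*/\kappa,\mu^*/\varepsilon)$ and a sustained $\mu\ge\varepsilon t$. By step 2, $U$ contains a segment of size $t$. By step 1, the number $\kappa t>\mu^*$ is sustained, which is a contradiction. Hence $\mu^*=\infty$.

Finally, repeat step 2 with the vector $\Lambda^{-k}v_\Lambda$ and with $|\theta|\le\mu E_k/2$. Since $\Lambda^{j-k}\le1$ for $j<k$, we get a pure segment of size $\mu$ in $U$ for every sustained $\mu$. ∎

### 3.4 Lower Bound for General Observers

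**Theorem 3.** *For each $M_0>2$ there is a constant $c$ such that, for all $n\ge c$ and $M\ge M_0$, every stabilizing zooming-in loop around $P_{n,M}$ satisfies*
$$
N\ge\frac{M-2}{2}\,\big(\ln n-2\ln\ln n-c\big).
$$

*Proof.* As noted above, we may assume (14). Set
$$
J:=1,\qquad \delta:=\frac1{\ln n},\qquad \kappa:=\frac{\delta}{2\Lambda},\qquad a:=\Lambda(1-\delta)\frac{1-\varepsilon}{1+\varepsilon}.
$$
By (13), uniformly in $M\ge M_0$,
$$
a-2=(M-2)\big(1-O(1/\ln n)\big),\qquad \ln(\kappa/\varepsilon)=\tfrac12\ln n-\ln\ln n+O(1).
$$
In particular, $a>2$ and $\kappa>\varepsilon$ for large $n$. It suffices to show that the loop is not stabilizing if
$$
N\le(a-2)\ln(\kappa/\varepsilon). \tag{16}
$$
We find traps, count the scales that are not traps, and then construct unbounded trajectories.

1) Let $g_1,g_2,\dots$ be the lengths of the gaps between consecutive thresholds. There are at most $N-2$ of them. Put
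$$
\Phi(\ell):=\sum_{i:\,g_i<\ell}g_i .
$$
We claim that $t:=a\ell/(1-\varepsilon)$ is a trap whenever $\Phi(\ell)\le(a-2)\ell$.

On a $k$-segment of size $t$, the value $\eta_k$ sweeps an interval of length at least $a\ell$. The thresholds cut this interval into at most two end pieces and some complete gaps. If all pieces were shorter than $\ell$, their total length would be less than $2\ell+\Phi(\ell)\le a\ell$. So the interval contains an open subinterval of length $\ell$ without thresholds.

Keep the closed concentric part of length $(1-\delta)\ell$. On it, $s_k$ is constant and $\mu_k\ge\delta\ell/2\ge\kappa t$. The corresponding parameter interval satisfies $|I'|\ge(1-\delta)\ell E_k/(1+\varepsilon)$. Since $E_{k+1}\le E_k$, the size (15) is at least $\Lambda(1-\delta)\ell/(1+\varepsilon)=t$. This proves the claim.

2) We have $\Phi(\ell)=0$ for small $\ell$, so all small $t$ are traps. Moreover,
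$$
\int_0^\infty\frac{\Phi(\ell)}{\ell}\,\frac{d\ell}{\ell}=\sum_ig_i\int_{g_i}^\infty\frac{d\ell}{\ell^2}\le N-2 .
$$
Hence the set where $\Phi(\ell)>(a-2)\ell$ has measure at most $(N-2)/(a-2)$ with respect to $d\ell/\ell$. Under (16), this is less than $\ln(\kappa/\varepsilon)$. Every interval $(\tau,\kappa\tau/\varepsilon)$ therefore contains a trap, and Lemma 2 applies.

3) Let $\mathcal T$ lie in an open interval of length $D$. On a pure $k$-segment, $\mathcal C\zeta_k$ sweeps an interval of length $W_k:=|I|$. If the size $W_k/E_k$ exceeds $D$, keep the longer of the two parts on which $\eta_k$ lies to one side of that open interval. This gives a pure $(k+1)$-segment with
$$
W_{k+1}\ge\frac\Lambda2\,(W_k-DE_k).
$$
Since $\Lambda>2$, the right-hand side is at least $\frac{\Lambda+2}{4}W_k$ once the size exceeds a fixed constant. The size then increases, because $E_{k+1}\le E_k$. So the step can be repeated forever, and $W_k\to\infty$.

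By Lemma 2, for every $R$, every nonempty open set thus contains a state with $|\mathcal C\zeta_k|>R$ for some $k$ and with positive margins before $k$. By (F), a neighborhood of that state has the same property. Hence $\{\zeta_0:\sup_k|\mathcal C\zeta_k|>R\}$ contains an open dense set for each $R$. By Baire's theorem, the initial states with unbounded trajectories are dense. ∎

### 3.5 Lower Bound for Linear Observers

The previous proof needs $\Lambda>2$, because a nonlinear observer can place a threshold in the middle of every segment. A linear observer can move its thresholds only by amounts drawn from a fixed sumset. We show that such a set cannot be active at many different scales.

**Theorem 4.** *Fix $M>1$, and let $J_M$ be the least positive integer $J$ with $M^J>8J$. There is a constant $c$, depending only on $M$, such that for all $n\ge c$ every stabilizing linear loop around $P_{n,M}$ satisfies*
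$$
N\ge\frac{\ln n-c}{22\,J_M\ln^2(8J_M)} .
$$

*Proof.* Assume (14). Put $\beta:=\Lambda/\rho$, and let $J$ be the least positive integer with $\beta^J\ge8J$. Then $\beta^{J-1}\le8J$. Since $\beta\ge\Lambda$ and $\Lambda\to M$, we have $J\le J_M$ for large $n$. Set $\kappa:=1/(32J)$. By (13),
$$
\ln(\kappa/\varepsilon)\ge\tfrac12\ln n-O(1),
$$
with a constant depending only on $M$. It suffices to show that the loop is not stabilizing if
$$
11\,JN\ln^2(8J)<\ln(\kappa/\varepsilon). \tag{17}
$$
We follow the same three steps as before.

1) Define $h_i:=\rho^{-i}\mathcal C\mathcal A^{i-1}\mathcal B$ and the finite sets
$$
\mathcal T_j:=\mathcal T-h_1\mathcal Q-\dots-h_j\mathcal Q\quad(0\le j<J),\qquad \mathcal D:=\mathcal T_{J-1}-\mathcal T_{J-1}.
$$
Note that $\mathcal T_j-\mathcal T_j\subset\mathcal D$ for all $j<J$. We claim that $t$ is a trap whenever
$$
\mathcal D\cap\big[\,t/(4J),\ 12Jt\,\big]=\emptyset. \tag{18}
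$$

Parametrize a $k$-segment of size $t$ by $\vartheta:=\theta/E_k$, which runs over an interval $\Theta$ of length $t$. For $0\le j<J$,
$$
\eta_{k+j}=\phi_j(\vartheta)+\sum_{i=1}^jh_iQ(\eta_{k+j-i}),\qquad \phi_j(\vartheta):=\frac{\mathcal C\mathcal A^j\zeta_k}{E_{k+j}} .
$$
The function $\phi_j$ is affine. Its slope lies between $(1-\varepsilon)\beta^j$ and $(1+\varepsilon)\beta^j$, and hence in $[\frac12,12J]$. Whichever symbols occur from time $k$ on,
$$
\mu_{k+j}\ge\operatorname{dist}\big(\phi_j(\vartheta),\mathcal T_j\big). \tag{19}
$$

Let $Z_j:=\{\vartheta\in\Theta:\phi_j(\vartheta)\in\mathcal T_j\}$. The values of $\phi_j$ at two points of $Z_j$ differ by an element of $\mathcal D$ of modulus at most $12Jt$. By (18), they differ by less than $t/(4J)$. So $Z_j$ has diameter less than $t/(2J)$.

Remove the convex hulls of $Z_0,\dots,Z_{J-1}$ from $\Theta$. At most $J+1\le2J$ intervals remain, of total length at least $t/2$. One of them has length at least $t/(4J)$. Its closed middle half has length at least $t/(8J)$, and lies at distance at least $t/(16J)$ from every real solution of $\phi_j(\vartheta)\in\mathcal T_j$.

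By (19), the margins $\mu_k,\dots,\mu_{k+J-1}$ are at least $t/(32J)=\kappa t$ on this middle half. The symbols before time $k+J$ are then locally constant on it by (F), and hence constant. The size (15) is at least $\beta^Jt/(8J)\ge t$. This proves the claim.

2) Since $\mathcal D$ is finite, all small $t$ are traps. Suppose that some interval $(\tau,\kappa\tau/\varepsilon)$ contains no trap. It contains a geometric progression $t_1,\dots,t_m$ with ratio $96J^2$ and with
$$
m=\left\lceil\frac{\ln(\kappa/\varepsilon)}{\ln(96J^2)}\right\rceil .
$$
Condition (18) fails for each $t_i$, so we can pick $\Delta_i\in\mathcal D\cap[t_i/(4J),12Jt_i]$. Then $\Delta_{i+1}\ge2\Delta_i>0$. The $2^m$ subset sums of $\Delta_1,\dots,\Delta_m$ are therefore distinct.

On the other hand, each $\Delta_i$ is a sum of $2J$ elements of the set
$$
\pm\mathcal T\ \cup\ \pm h_1\mathcal Q\ \cup\dots\cup\ \pm h_{J-1}\mathcal Q,
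$$
which has at most $2JN$ members. Each subset sum is thus a sum of at most $2Jm$ of these members, with repetition allowed. Counting multisets gives
$$
2^m\le\binom{2Jm+2JN}{2JN}\le\big(e(1+m/N)\big)^{2JN}.
$$
Put $\xi:=m/N$. Taking logarithms and using $\ln u\le u-1$ with $u=(1+\xi)/(8J)$, we get
$$
\xi\ln2\le2J\big(1+\ln(1+\xi)\big)\le2J\ln(8J)+\frac{1+\xi}{4}.
$$
Hence $\xi\le5J\ln(8J)$. Since $\ln(96J^2)\le2.2\ln(8J)$, it follows that
$$
\ln(\kappa/\varepsilon)\le m\ln(96J^2)\le11\,JN\ln^2(8J).
$$
This contradicts (17), so Lemma 2 applies.

3) Let $\Pi$ be the spectral projection of $\mathcal A$ for the eigenvalues of modulus greater than one. On its range, choose a norm with $\|\mathcal Aw\|\ge\lambda_0\|w\|$ for some $\lambda_0>1$. As $Q$ is bounded, there is a constant $c_0$ with
$$
\|\Pi\zeta_{k+1}\|\ge\lambda_0\|\Pi\zeta_k\|-c_0E_k .
$$
Because $E_k$ is nonincreasing, the trajectory diverges exponentially if, at some time $k$,
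$$
\|\Pi\zeta_k\|>\frac{c_0E_k}{\lambda_0-1}. \tag{20}
$$
At time $k$, the states that start from the two endpoints of a pure $k$-segment of size $t$ differ by $tE_kv_\Lambda$. For large $t$, one of them satisfies (20). By Lemma 2, every nonempty open set contains such an endpoint. Hence the loop is not stabilizing. ∎

**Remark 2.** By (F), inequality (20) also holds on a neighborhood of that endpoint. So if $(\mathcal C,\mathcal A)$ is detectable and (17) holds, an open dense set of initial states diverges exponentially. This also rules out mean-square boundedness for any initial distribution whose density is positive on an open set.

### 3.6 Worst-Case Number of Levels

Let $N_{\rm zoom}(n,M)$ be the least $N$ such that every plant in $\mathcal P(n,M)$ admits a stabilizing zooming-in loop with at most $N$ levels. Define $N_{\rm lin}(n,M)$ in the same way for linear loops, and $N_{\rm Lue}(n,M)$ for loops of the form (2). The three classes are nested, so
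$$
N_{\rm zoom}\le N_{\rm lin}\le N_{\rm Lue}.
$$

**Corollary 1.** *For each fixed $M>1$, both $N_{\rm lin}$ and $N_{\rm Lue}$ are $\Theta(\ln n)$ as $n\to\infty$. The same holds for $N_{\rm zoom}$ if $M>2$. When $n$ and $M$ both tend to infinity, in any manner, all three numbers equal*
$$
\big(\tfrac12+o(1)\big)\,M\ln n .
$$

*Proof.* Theorem 1 and Remark 1 give $N_{\rm Lue}\le M\psi_n+1$. The lower bounds are Theorems 3 and 4. ∎

In this limit, the worst-case excess over the rate $\log_2M$ of the data-rate theorem is $\log_2\ln n-1+o(1)$ bits per sample.

## 4. Numerical Examples

### 4.1 Comparison of Data-Rate Conditions

Table 1 evaluates the factor in (10). It stays below 8 for plants with up to $10^5$ unstable poles.

**Table 1.** Upper bounds on $\psi_n$.

| $n$ | 2 | 10 | 100 | 1000 | $10^5$ |
|---|---|---|---|---|---|
| $\alpha$ | 0.8 | 0.977 | 0.9986 | 0.9999 | $1-7\cdot10^{-7}$ |
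| $\psi_n\le$ | 1.72 | 2.82 | 4.18 | 5.48 | 7.98 |

For comparison, both output-quantization conditions of Wakaiki et al. (2017) imply $N>\sum_{j\ge0}|CR^jL|$, where $R=A-LC$ is Schur stable. For $P_{n,M}$, the sequence $d_j$ of Lemma 1 is a free response that decays backward in time. Therefore $d_0=\sum_{j\ge0}CR^jL\,d_{-1-j}$, and
$$
\sum_{j\ge0}|CR^jL|\ge\frac{1-\varepsilon}{\varepsilon}.
$$
On this plant, those conditions require at least a constant multiple of $(M-1)\sqrt n$ levels for every observer gain. Theorem 1 requires about $\frac12M\ln n$.

### 4.2 Inverted Pendulum

Consider the inverted pendulum of Wakaiki et al. (2017), with sampling period $0.03$ and output matrix $[1\ \ 0\ \ 1\ \ 0]$. Its unstable poles are $1$ and approximately $1.238$. With $n=2$, $M=1.24$, and $\alpha=0.9$, the right-hand side of (6) is about $1.89$. Hence $N=2$ suffices, whereas the smallest alphabet listed for this plant in that paper has $4^2$ symbols.

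By Theorem 2, two levels also suffice on the input link if the center is sent finely enough. The guaranteed convergence is slow, since $\rho_0\approx0.983$.

## 5. Conclusion

We determined the worst-case cost of stabilizing a single-output plant through a scalar quantizer with interval cells, a fixed shape, and a shrinking range. For linear time-invariant loops, the number of levels grows like $\ln n$ for every $M>1$, so the data-rate theorem has no order-free counterpart in this class. For $M>2$, nonlinear observers cannot remove the logarithm as long as the range is eventually nonincreasing. As $n,M\to\infty$, the number of levels is asymptotic to $\frac12M\ln n$, and a Luenberger observer attains it. The exact constant for fixed $M$ and the case of several quantizers in parallel remain open.
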